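\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\half}{\tfrac12}

\title{Stable Leader Election Requires $\half\ln n-O(\log\log n)$ Time\\
in Population Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the optimal expected stabilization time of leader
election, up to an additive $O(\log\log n)$, for $n$ agents on a complete
graph under the uniformly random scheduler. Every protocol needs
$\half\ln n-O(\log\log n)$ parallel time with probability $1-o(1)$, however
many states it has and even if it knows $n$. The best earlier bound was
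$\Omega(\log n)$. The constant $\half$ is optimal: given a constant-factor
upper estimate of $\log n$, a protocol with polynomially many states
stabilizes in expected time $\half\ln n+O(\log\log n)$. The order of the
second term in the probability bound is also optimal: a protocol that knows
$n$ stabilizes by time $\half\ln n-\frac13\ln\ln n$ with constant
probability. More generally, the optimal time to stabilize to between one and
$h$ leaders with probability $1-o(1)$ is $\half\ln(n/h)\pm O(\log\log n)$, for
every $1\le h\le n$.
\end{abstract}

\section{Introduction}

In the \emph{population protocol} model \cite{original}, $n$ anonymous agents
compute by pairwise interactions. Each step picks an ordered pair of agents
uniformly at random, and the two update their states by a common rule.
\emph{Parallel time} counts $n$ steps as one unit.

Our subject is leader election. All agents start in the same state. They must
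reach a configuration that has a single leader and from which no sequence of
interactions can change any output. We ask how soon this can happen when
memory is not restricted.

\subsection{Related Work}

Tables \ref{tbl:upper} and \ref{tbl:lower} list the main bounds. The
constant-state protocol of Angluin et al.\ \cite{original} takes linear time,
which Doty and Soloveichik \cite{DS18} proved necessary for a constant number
of states. Alistarh and Gelashvili \cite{AG15} obtained polylogarithmic time
with polylogarithmically many states. After a series of improvements,
including \cite{GS18,SOI19}, Berenbrink, Giakkoupis and Kling \cite{BGK20}
reached $O(\log n)$ expected time with $O(\log\log n)$ states. That number of
states is optimal for fast protocols \cite{AAE17}.

The closest work is that of Sudo and Masuzawa \cite{SM20}. They proved that
every protocol needs time $c\ln n$ with probability $1-o(1)$, for an
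unspecified constant $c>0$. Alistarh, Rybicki and Voitovych \cite{ARV25}
extended the bound on the expectation to dense graphs. To our knowledge, the
bound for the complete graph has not been sharpened; see \cite{AHST26} for a
recent summary.

Sudo and Masuzawa compare two quantities. At time $s$, about $ne^{-2s}$ agents
have never interacted, and the state of a leader depends on about $e^{2s}$
agents, its \emph{influencers}. While the first quantity is the larger, the
unused agents can replay the history of the leader and create a second one.
This comparison ends at $s=\frac14\ln n$. Beyond that time, too few unused
agents remain. Moreover, the influencer sets of typical agents overlap, so
their histories can no longer be treated as independent trees. On the other
side, the usual protocols wait for a winner's message to reach everyone, and
one such broadcast takes time about $\ln n$.

\begin{table}[t]
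\centering
\caption{Protocols (expected parallel time unless noted)}
\label{tbl:upper}
\medskip
\begin{tabular}{ccc}
\hline
 & States & Stabilization time\\
\hline
\cite{original} & $O(1)$ & $O(n)$\\
\cite{AG15} & $O(\log^3 n)$ & $O(\log^3 n)$\\
\cite{SOI19} & $O(\log n)$ & $O(\log n)$\\
\cite{BGK20} & $O(\log\log n)$ & $O(\log n)$\\
Theorem \ref{thm:upper} & $n^{O(1)}$ & $\half\ln n+O(\log\log n)$\\
Theorem \ref{thm:upper} & $O(\log^9 n)$ &
 $\half\ln n+O(\log\log n)$ with probability $1-O(1/\log n)$\\
\hline
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Lower bounds (expected parallel time)}
\label{tbl:lower}
\medskip
\begin{tabular}{ccc}
\hline
 & States & Stabilization time\\
\hline
\cite{DS18} & $O(1)$ & $\Omega(n)$\\
\cite{AAE17} & $<\half\log\log n$ & $\Omega(n/\mathrm{polylog}\,n)$\\
\cite{SM20} & unrestricted & $\Omega(\log n)$\\
Corollary \ref{cor:lower} & unrestricted & $\half\ln n-O(\log\log n)$\\
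\hline
\end{tabular}
\end{table}

\subsection{Our Contribution}

We prove three results, each for all sufficiently large $n$.
\begin{itemize}
\item Every protocol needs time $\half\ln n-130\ln\ln n$ to stabilize, with
probability $1-o(1)$. If any number of leaders between $1$ and $h$ is
accepted, the bound becomes $\half\ln(n/h)-130\ln\ln n$
(Theorem \ref{thm:lower}).
\item Given an integer $m\ge\log_2 n$ with $m=O(\log n)$, a protocol with
$O(\log^9 n)$ states meets this bound for each $h$, up to an additive
$O(\log\log n)$, with probability $1-O(1/\log n)$. With polynomially many
states, it also meets the bound for $h=1$ in expectation
(Theorem \ref{thm:upper}).
\item Given $n$ exactly, another protocol stabilizes by time
$\half\ln n-\frac13\ln\ln n$ with probability at least $1/6$
(Theorem \ref{thm:early}).
\end{itemize}
Both protocols elect a unique leader with probability one. Thus the best bound
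that can replace $c\ln n$ in the theorem of \cite{SM20} is
$\half\ln n-\Theta(\log\log n)$.

The lower bound takes from \cite{SM20} the notion of influencers and the plan
of creating a second leader. The new point is that we do not replay the first
leader's history. We build a different history from agents that stopped
interacting at various earlier times. These agents preserve a random sample of
past states, and we show that such a sample suffices to create a leader.

\section{Preliminaries}

The set of agents is $V=\{1,\dots,n\}$; the numbers serve only the analysis.
A \emph{protocol} has a finite state set $Q$, an initial state $\sinit$, a
transition function $Q\times Q\to Q\times Q$, and an output function that
marks each state as \emph{leader} or \emph{follower}. All of these may depend
on $n$. A \emph{configuration} is a map $C:V\to Q$, and executions start with
all agents in state $\sinit$. An \emph{interaction} is an ordered pair of
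distinct agents, the \emph{initiator} and the \emph{responder}, to whose
states the transition function is applied. A \emph{schedule} is a sequence of
interactions, one for each step $0,1,2,\dots$. In the random schedule
$\Gamma$, the interactions are independent and uniform.

A configuration is \emph{safe} if it has exactly one leader and no sequence of
interactions changes the output of any agent. It is \emph{$h$-safe} if every
configuration reachable from it, including itself, has between $1$ and $h$
leaders. The \emph{stabilization time} $T$ is the number of steps until the
configuration is safe, divided by $n$. We define $T_h$ in the same way for
$h$-safe configurations, so $T\ge T_1$. These times may be infinite; the lower
bound does not assume that the protocol is correct.

For $U\subseteq V$, let $C[U]$ be the multiset of states that $C$ assigns to
$U$. We write $+$ for the sum of multisets. A multiset $M$ is \emph{fertile}
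if $|M|$ agents with these states can obtain a leader by a finite, possibly
empty, sequence of interactions among themselves. Adding states to a fertile
multiset keeps it fertile.

A \emph{$p$-random set} contains each agent independently with probability
$p$. The \emph{density} of a family of $r$-subsets of $V$ is its size divided
by $\binom nr$. We put $\Lambda=\ln n$ and assume throughout that $n$ is
sufficiently large.

\section{Lower Bound}
\label{sec:lower}

Fix any protocol. All constants in this section, including the threshold on
$n$, are absolute. The section is devoted to the following statement.

\begin{proposition}
\label{prop:goal}
Let $h\ge1$ and $t\ge0$ be integers, let $K\ge\Lambda^{13}$, and suppose that
$hK^{20}e^{2t/n}\le n$. Then the configuration after $t$ steps is $h$-safe
with probability at most $K^{-1/2}$.
\end{proposition}

The initial configuration has either $0$ or $n>h$ leaders, so we may assume
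$t\ge1$. All schedules in this section have length $t$.

\paragraph{Checkpoints.}
Let $t_0=0$ and
\[
t_i=\min\bigl\{t,\ t_{i-1}+n+\lfloor\min(t_{i-1},\,t-t_{i-1})/3\rfloor\bigr\},
\]
and let $R$ be the first index with $t_R=t$. Note that $t\le n\Lambda/2$.
Starting from $t_1=\min(t,n)$, the value $t_i$ grows by a factor of at least
$4/3$ until it passes $t/2$. Then $t-t_i$ shrinks by a factor of at least
$3/2$ until it is at most $n$. Hence
\[
R\le\log_{4/3}\Lambda+\log_{3/2}\Lambda+O(1)\le6\ln\Lambda .
\]
We write $C_i$ for the configuration after $t_i$ steps, and set
\[
g_i=e^{2t_i/n},\quad G=g_R,\quad b_i=g_i/g_{i-1},\quad
w_i=\min(g_i,G/g_i),\quad p_i=K^8w_i/n .
\]
The choice of $t_i$ and the assumption $G/n\le K^{-20}/h$ give
\begin{gather}
b_i\le e^2w_{i-1}^{1/3}\le e^2g_{i-1},\label{eq:b}\\
p_ig_i\le K^{-12}/h,\qquad p_iG/g_i\le K^{-12}/h,\label{eq:p}\\
np_ip_k\,g_i/g_k\le K^{-4}/h\qquad(k\le i).\label{eq:pp}
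\end{gather}

\paragraph{Influencers.}
For $k\le i$ and $U\subseteq V$, define $I_{k,i}(U)$ as follows. Start with
the set $U$ and scan the steps $t_i-1,\dots,t_k$ backwards. Whenever a step
involves a member of the current set, add both of its participants. We have
$I_{k,i}(U)=\bigcup_{v\in U}I_{k,i}(v)$. Replaying in their original order
just the steps that involved a member gives the agents of $U$ their states in
$C_i$. This yields the following.

\begin{observation}
\label{obs:replay}
If $C_i[U]+M$ is fertile, then so is $C_{i-1}[I_{i-1,i}(U)]+M$.
\end{observation}

Call a schedule \emph{regular} if, for all $v\in V$ and $k\le i$, both
$I_{k,i}(v)$ and $\{u: v\in I_{k,i}(u)\}$ have at most $Kg_i/g_k$ elements.

\begin{lemma}
\label{lem:regular}
$\Gamma$ is regular with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
The second set is produced by the same scan run forwards, so the two sizes
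have the same distribution. In one step of a scan, the size grows from $x$ to
$x+1$ with probability at most $2x/n$. This multiplies $x(x+1)\cdots(x+r-1)$
by $1+r/x$. So the expectation of this product grows by a factor of at most
$1+2r/n$ per step. With $g=g_i/g_k$, the final size $N$ therefore satisfies
$\ex[N^r]\le r!\,g^r$ for all $r$. Hence $\ex[e^{N/(2g)}]\le2$ and
$\Pr(N>Kg)\le2e^{-K/2}$. A union bound over at most $2n(R+1)^2$ sets finishes
the proof.
\end{proof}

\paragraph{A sample of past states creates a leader.}
A \emph{sample} is a sequence $S=(S_0,\dots,S_{R-1})$ of sets, independent of
each other and of the schedule, where $S_k$ is $p_k$-random. For a fixed
schedule $\gamma$ and a multiset $M$, define
\[
f_i(\gamma,M)=\Pr_S\Bigl(M+\sum_{k=i}^{R-1}C_k[S_k]\text{ is fertile}\Bigr),
\]
where the configurations are those of $\gamma$. Put
\[
\ell_i=7^{R-i}\lceil\log_2n\rceil,\qquad \alpha_i=1-3(R-i)/K .
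\]
Since $6\ln7<12$, we have $\ell_i\le\Lambda^{13}\le K$.

For $1\le i\le R$, call $\gamma$ \emph{$i$-rich} if, for some
$0\le j\le\ell_i$, the $j$-sets $U$ with $f_i(\gamma,C_i[U])\ge\alpha_i$ have
density at least $2^{-\ell_i}$. In words, a few suitably chosen agents at
checkpoint $i$ can create a leader with the help of the sample. If $C_i$
contains a leader, then $\gamma$ is $i$-rich with $j=1$.

We will push richness back to the first checkpoint. Replacing $U$ by its
influencers moves it back by one checkpoint, but makes the set larger. The
next lemma shows that many of these larger sets work. Lemma \ref{lem:core}
will use this abundance to make the set small again.

Let $r_i=\lfloor K^2b_i\rfloor$. Call $\gamma$ \emph{$(i,\alpha)$-poor} if,
for every $0\le r\le r_i$, the $r$-sets $X$ with
$f_i(\gamma,C_{i-1}[X])\ge\alpha$ have density less than $2^{-3\ell_i}$.

\begin{lemma}
\label{lem:switch}
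For each $2\le i\le R$, the probability that $\Gamma$ is regular, $i$-rich and
$(i,\alpha_i-2/K)$-poor is at most $1/n$.
\end{lemma}
\begin{proof}
For a permutation $\sigma$ of $V$, let $\gamma^\sigma$ be obtained from
$\gamma$ by applying $\sigma$ to the participants of every step from $t_{i-1}$
on. The two schedules have the same $C_{i-1}$. We first show that, if $\gamma$
is regular and $\sigma$ moves at most $2r_i$ agents, then
\begin{equation}
\label{eq:lip}
|f_i(\gamma,M)-f_i(\gamma^\sigma,M)|\le1/K\quad\text{for every }M.
\end{equation}
Let $C'_k$ be the configurations of $\gamma^\sigma$. For $k\ge i$, the
configuration $C'_k\circ\sigma$ results from running the steps
$t_{i-1},\dots,t_k-1$ of $\gamma$ from $C_{i-1}\circ\sigma$. By regularity, it
differs from $C_k$ on at most $2r_iKg_k/g_{i-1}$ agents. Use the sets $S_k$ as
the sample for $\gamma$, and the sets $\sigma(S_k)$ as the sample for
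$\gamma^\sigma$. By \eqref{eq:b} and \eqref{eq:p}, the sampled multisets
differ with probability at most
\[
\sum_{k=i}^{R-1}p_k\cdot2r_iKg_k/g_{i-1}\le2e^2RK^{-9}\le1/K .
\]
This proves \eqref{eq:lip}.

Now fix $j\le\ell_i$. Draw a uniform $j$-set $U$ independently of $\Gamma$,
let $X=I_{i-1,i}(U)$, and draw a uniform set $Y$ of size $|X|$. Let $\sigma$
exchange the elements of $X\setminus Y$ with those of $Y\setminus X$, paired
in increasing order, and fix all other agents. Under $\Gamma^\sigma$, the
influencer set of $\sigma(U)$ is $\sigma(X)=Y$. Therefore
\[
(\Gamma,U,Y)\longmapsto(\Gamma^\sigma,\sigma(U),X)
\]
is an involution. It preserves probabilities, since the probability of a
triple depends only on the size of its last entry. So $(\Gamma^\sigma,X)$ has
the same distribution as $(\Gamma,Y)$. Given $\Gamma$ and $|Y|$, the set $Y$
is uniform. Writing $\alpha'=\alpha_i-1/K$, we conclude that
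\begin{equation}
\label{eq:rare}
\Pr\bigl(\Gamma^\sigma\text{ is $(i,\alpha')$-poor},\ |X|\le r_i,\
f_i(\Gamma^\sigma,C_{i-1}[X])\ge\alpha'\bigr)\le2^{-3\ell_i}.
\end{equation}

Let $\mathcal B_j$ be the event in the lemma, with richness witnessed by this
$j$. Given $\mathcal B_j$, we have $f_i(\Gamma,C_i[U])\ge\alpha_i$ with
probability at least $2^{-\ell_i}$. In that case
$f_i(\Gamma,C_{i-1}[X])\ge\alpha_i$ by Observation \ref{obs:replay}, and
$|X|\le r_i$ by regularity. Then \eqref{eq:lip} gives the other two conditions
in \eqref{eq:rare}. Hence $\Pr(\mathcal B_j)\le2^{-2\ell_i}$, and the sum over
$j$ is at most $(\ell_i+1)2^{-2\ell_i}\le1/n$.
\end{proof}

The next lemma is purely combinatorial. Its ingredients come from the study of
sunflowers: passing to a spread subfamily and finding one of its members in a
random set \cite{Ros14,ALWZ21}, and covering most of a family by small sets
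obtained in this way \cite{KZ22}. We include a proof of the form we need.

\begin{lemma}
\label{lem:core}
Let $\mathcal E$ be a family of $r$-sets of density at least $\delta>0$, let
$\lambda\ge\max(r+1,2)$, and let $W$ be a $p$-random set with $p>0$. Call
$J\subseteq V$ a \emph{core} if $J\cup W$ contains a member of $\mathcal E$
with probability at least $1-\lambda^3/(np)$. Then, for some
$0\le j\le\log_2(2/\delta)$, the cores of size $j$ have density at least
$\delta^2/4$.
\end{lemma}
\begin{proof}
If $r=0$, the empty set is a core. Let $r\ge1$, $\theta=\lambda r/n$ and
$j_0=\lfloor\log_\lambda(2/\delta)\rfloor$. Let $\mathcal E'$ consist of the
members of $\mathcal E$ that contain no core of size at most $j_0$. Suppose
that $\mathcal E'$ has density at least $\delta/2$, and let $X$ be uniform in
$\mathcal E'$.

Choose an inclusion-maximal set $J$ with $\Pr(J\subseteq X)\ge\theta^{|J|}$;
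the empty set satisfies this inequality. Since
$\Pr(J\subseteq X)\le(2/\delta)(r/n)^{|J|}$, we have $|J|\le j_0$. Let $X'$
and $X''$ be independent copies of $X\setminus J$ conditioned on
$J\subseteq X$. By maximality, $\Pr(A\subseteq X'')\le\theta^{|A|}$ for every
set $A$. Consider the function of $W$ given by
$\Phi=\ex_{X'}[p^{-|X'|}\mathbf 1(X'\subseteq W)]$. It has mean $1$, and
\[
\ex[\Phi^2]=\ex\bigl[p^{-|X'\cap X''|}\bigr]
\le\ex\Bigl[\sum_{A\subseteq X'}(\theta/p)^{|A|}\Bigr]\le(1+\theta/p)^r .
\]
Thus $\Pr(\Phi>0)\ge1/\ex[\Phi^2]\ge1-r\theta/p\ge1-\lambda^3/(np)$, and $J$
is a core. But $J$ lies in a member of $\mathcal E'$, a contradiction.

So at least a $\delta/2$ fraction of all $r$-sets contain a core of size at
most $j_0$. If $d_j$ is the density of the cores of size $j$, this gives
$\sum_{j\le j_0}\binom rjd_j\ge\delta/2$. The lemma follows because
$\sum_{j\le j_0}\binom rj\le(r+1)^{j_0}\le2/\delta$.
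\end{proof}

\begin{lemma}
\label{lem:sample}
The probability, over $\Gamma$ and $S$, that one of $C_0,\dots,C_R$ contains a
leader but $\sum_{k<R}C_k[S_k]$ is not fertile is at most $4R/K$.
\end{lemma}
\begin{proof}
Except with probability $R/n\le R/K$, the schedule is regular and avoids all
the events of Lemma \ref{lem:switch}. Fix such a schedule $\gamma$ in which
some $C_i$ contains a leader. It suffices to show that
$f_0(\gamma,\emptyset)\ge1-3R/K$.

Suppose that $\gamma$ is $i$-rich with $i\ge2$. Then it is not
$(i,\alpha_i-2/K)$-poor. So, for some $r\le r_i$, the family $\mathcal E$ of
$r$-sets $X$ with $f_i(\gamma,C_{i-1}[X])\ge\alpha_i-2/K$ has density at least
$\delta=2^{-3\ell_i}$. Apply Lemma \ref{lem:core} with $W=S_{i-1}$ and
$\lambda=2K^2b_i$. By \eqref{eq:b},
$\lambda^3/(np_{i-1})\le8e^6K^{-2}\le1/K$. If $X\subseteq J\cup S_{i-1}$, then
$C_{i-1}[J]+C_{i-1}[S_{i-1}]$ contains $C_{i-1}[X]$. The sets
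$S_i,\dots,S_{R-1}$ are independent of $S_{i-1}$, so every core $J$ satisfies
\[
f_{i-1}(\gamma,C_{i-1}[J])\ge(1-1/K)(\alpha_i-2/K)\ge\alpha_{i-1}.
\]
Also, $\log_2(2/\delta)\le\ell_{i-1}$ and $\delta^2/4\ge2^{-\ell_{i-1}}$.
Hence $\gamma$ is $(i-1)$-rich.

The size of $S_0$ has mean $K^8$, so it exceeds $e^2K^2$ with probability at
least $1-1/K$. If $C_0$ contains a leader, this finishes the proof. Otherwise
$\gamma$ is $i$-rich for some $i\ge1$, and hence $1$-rich. Take $U$ with
$|U|\le K$ and $f_1(\gamma,C_1[U])\ge\alpha_1$. The multiset $C_0[I_{0,1}(U)]$
consists of at most $K^2b_1\le e^2K^2$ copies of $\sinit$, so $C_0[S_0]$
contains it with probability at least $1-1/K$. Observation \ref{obs:replay}
now gives $f_0(\gamma,\emptyset)\ge\alpha_1-1/K\ge1-3R/K$.
\end{proof}

\paragraph{Idle agents preserve a sample.}
The states in Lemma \ref{lem:sample} belong to past configurations. It remains
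to find many disjoint samples of this kind inside the final configuration.

\begin{proof}[Proof of Proposition \ref{prop:goal}]
Put $H=2h$. Independently of $\Gamma$, draw independent sets
$A_0,\dots,A_{R-1}$, where $A_i$ is $Hp_i$-random; note that $Hp_i\le1$ by
\eqref{eq:p}. Give each pair $(i,x)$ with $x\in A_i$ an independent uniform
color in $\{1,\dots,H\}$. Each color class is distributed as a sample.

\emph{Step 1: idle agents.}
Fix a partition of $V$ into sets $V_0,\dots,V_{R-1}$, each of size at least
$\lfloor n/R\rfloor$. Call an agent of $V_i$ \emph{idle} if it takes part in
none of the steps $t_i,\dots,t-1$. Let $\nu_i=\lceil2Hnp_i\rceil\le3Hnp_i$.
Let $Z_i$ consist of the $\nu_i$ smallest idle agents of $V_i$, or all of them
if there are fewer.

The expected number of idle agents in $V_i$ is
\[
|V_i|(1-2/n)^{t-t_i}\ge\frac{ng_i}{2RG}\ge\frac{hK^{20}g_i}{2R}\ge2\nu_i .
\]
A step misses two given agents with probability
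$\frac{(n-2)(n-3)}{n(n-1)}\le(1-2/n)^2$, so the variance is at most the mean.
Apply Chebyshev's inequality to this number and to $|A_i|$. Except with
probability $2R/K$,
\begin{equation}
\label{eq:enough}
|A_i|\le|Z_i|\quad\text{for all }i.
\end{equation}
If $|A_i|\le|Z_i|$, match $A_i$ in increasing order with the smallest elements
of $Z_i$. Let $\sigma_i$ be the product, in that order, of the transpositions
of the matched pairs. Otherwise let $\sigma_i$ be the identity. Note that
$\sigma_i$ depends only on $A_i$ and the steps from $t_i$ on.

\emph{Step 2: a second uniform schedule.}
Let $D_0=C_0$. Obtain $D_{i+1}$ from $D_i$ by moving the state of each agent
$v$ to $\sigma_i(v)$ and then running the steps $t_i,\dots,t_{i+1}-1$ of
$\Gamma$. Put $\rho_i=\sigma_{R-1}\circ\dots\circ\sigma_i$, with $\rho_R$ the
identity. Define $\widetilde\Gamma$ by applying $\rho_{i+1}$ to the
participants of the steps $t_i,\dots,t_{i+1}-1$ of $\Gamma$, for each $i$.
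Since $\rho_i=\rho_{i+1}\circ\sigma_i$, induction on $i$ shows that the
configurations of $\widetilde\Gamma$ satisfy
\[
\widetilde C_i(\rho_i(v))=D_i(v)\quad\text{for all }v.
\]
For fixed sets $A_i$, the map $\Gamma\mapsto\widetilde\Gamma$ is a bijection.
Indeed, $\rho_{i+1}$ depends only on the steps from $t_{i+1}$ on, so we can
recover $\Gamma$ from its last interval backwards. Hence $\widetilde\Gamma$ is
uniform and independent of the colored sets.

Call a color \emph{fertile} if the states $\widetilde C_i(x)$ of its pairs
$(i,x)$ form a fertile multiset. Lemma \ref{lem:sample} and Markov's
inequality give
\begin{equation}
\label{eq:colors}
\Pr\bigl(\text{some $\widetilde C_i$ has a leader, and at least $H/4$ colors
are not fertile}\bigr)\le16R/K .
\end{equation}

In Steps 3 and 4 we condition on a regular $\Gamma$, and all influencer sets
refer to $\Gamma$. A member of $I_{k,i}(v)$ other than $v$ takes part in a
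step from $t_k$ on, so it is not in $Z_k$. As $\sigma_k$ moves only agents of
$A_k\cup Z_k$, we obtain
\begin{equation}
\label{eq:same}
D_i(v)=C_i(v)\quad\text{if $v\notin Z_k$ and
$I_{k,i}(v)\cap A_k=\emptyset$ for all $k<i$.}
\end{equation}

\emph{Step 3: a leader survives the change of schedule.}
Suppose that $C_R$ has a leader, and let $v$ be the smallest one. Let $i$ be
the index with $v\in Z_i$ if there is one, and let $i=R$ otherwise. In both
cases $C_i(v)=C_R(v)$, and $v\notin Z_k$ for $k<i$. By \eqref{eq:same} and
\eqref{eq:p}, $D_i(v)\ne C_i(v)$ has probability at most
$\sum_{k<i}Hp_kKG/g_k\le2RK^{-11}\le1/K$. Outside this event,
$\widetilde C_i$ has a leader.

\emph{Step 4: most sampled states are present in $C_R$.}
When \eqref{eq:enough} holds, consider a pair $(i,x)$ with $x\in A_i$ matched
to $z\in Z_i$. Call the pair \emph{spoiled} if one of the following holds:
\begin{itemize}
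\item $x\in A_k$ for some $k\ne i$;
\item $x\in Z_k$ or $z\in A_k$ for some $k$;
\item $I_{k,i}(z)$ meets $A_k$ for some $k<i$.
\end{itemize}
If the pair is not spoiled, then $x$ and $z$ occur in no other transposition,
so $\rho_i(z)=x$. By \eqref{eq:same} and because $z$ is idle,
\begin{equation}
\label{eq:present}
\widetilde C_i(x)=D_i(z)=C_i(z)=C_R(z).
\end{equation}
The number of spoiled pairs is at most
\[
\sum_{i\ne k}|A_i\cap A_k|+2\sum_{i,k}|Z_i\cap A_k|
+\sum_{k<i}\ \sum_{z\in Z_i}|I_{k,i}(z)\cap A_k| .
\]
By regularity and \eqref{eq:pp}, each choice of $(i,k)$ contributes at most
$3H^2K\cdot K^{-4}/h=6HK^{-3}$ in expectation to each of the three sums. The
whole expression thus has mean at most $24R^2HK^{-3}\le H/K$. It is less than
$H/4$ except with probability $4/K$.

\emph{Step 5: conclusion.}
The exceptional events above, together with irregularity of $\Gamma$, have
total probability $O(R/K)$, which is at most $K^{-1/2}$. Suppose that none of
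them occurs. If $C_R$ has no leader, it is not $h$-safe. Otherwise, by Step 3,
\eqref{eq:colors} and Step 4, more than $H/2=h$ colors are fertile and have no
spoiled pair. By \eqref{eq:present}, their matched idle agents form at least
$h+1$ disjoint groups whose states in $C_R$ are fertile. Let each group
interact internally until it has a leader. The result has more than $h$
leaders, so $C_R$ is not $h$-safe.
\end{proof}

Every configuration reachable from an $h$-safe one is $h$-safe. Proposition
\ref{prop:goal} therefore gives our main theorem.

\begin{theorem}
\label{thm:lower}
There is a constant $n_0$ such that, for every $n\ge n_0$, every protocol,
every integer $h\ge1$ and every $K\ge\ln^{13}n$,
\[
\Pr\bigl(T_h\le\half\ln(n/h)-10\ln K\bigr)\le K^{-1/2}.
\]
\end{theorem}

Taking $h=1$, with $K=\ln^{13}n$ or $K=n^{\epsilon/10}$, yields the following.

\begin{corollary}
\label{cor:lower}
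Every protocol has $T>\half\ln n-130\ln\ln n$ with probability $1-o(1)$, and
$\ex[T]\ge\half\ln n-130\ln\ln n-o(1)$. For every fixed $\epsilon>0$ and
sufficiently large $n$, it has $T>(\half-\epsilon)\ln n$ with probability at
least $1-n^{-\epsilon/20}$.
\end{corollary}

\section{Upper Bounds}
\label{sec:upper}

We now work in continuous time. Each ordered pair interacts at the points of
an independent Poisson process of rate $1/(n-1)$, so each agent interacts at
rate $2$. The sequence of interactions is distributed as $\Gamma$, and the
expected time to reach a set of configurations equals the expected parallel
time. For $s\le\Lambda$, at most $n(s+1)$ steps occur by time $s$, except with
probability $\Lambda/n$. So the probability bounds below carry over to
parallel time at an additive cost of $1$.

An agent is \emph{fresh} until its first interaction. For $1\le a\le\ell$, an
agent \emph{completes an $(\ell,a)$-streak} at its $\ell$-th interaction if
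its first $\ell$ partners were all fresh and it was the initiator in its first
$a$ interactions. Long streaks are rare, but most of them finish very early.

\begin{lemma}
\label{lem:streak}
Let $1\le a\le\ell\le\Lambda$, $\varepsilon=\Lambda^4/n$, and
\[
\varphi(s)=2^{1-a}e^{-4s}(1-e^{-2s})^{\ell-1}/(\ell-1)! .
\]
On $[0,\Lambda]$, the time at which a given agent completes an
$(\ell,a)$-streak has density $(1\pm\varepsilon)\varphi(s)$. For two distinct
agents, the joint density is $(1\pm\varepsilon)\varphi(s)\varphi(s')$. With
$\mu=n2^{-a}/(\ell+1)!$,
\[
n\int_0^\infty\varphi=\mu,\qquad
n\int_s^\infty\varphi\le\mu\Lambda^2e^{-4s},\qquad
n\int_0^\infty e^{2y}\varphi(y)\,dy\le\frac n{\ell!}.
\]
\end{lemma}
\begin{proof}
Fix the partners and the times $y_1<\dots<y_\ell=s$. There are
$(1-O(\ell^2/n))(n-1)^\ell$ choices of partners, and the rates of the
prescribed interactions multiply to $2^{-a}(2/(n-1))^\ell$. The $j$-th partner
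must have no interaction before $y_j$, and the agent must have no other
interaction before $s$. This has probability
$\exp(-2s-2\sum_jy_j+O(\Lambda^3/n))$, where the error accounts for pairs
among these $\ell+1$ agents. Integrating over $y_1,\dots,y_{\ell-1}$ gives the
density.

The streaks of two agents involve disjoint sets of agents. They share no
partner, since an agent is fresh in only one interaction. If one of the two
were a partner in the other's streak, that interaction would be the first for
both, and both would have to initiate it. So the same computation gives the
joint density. The integrals follow by substituting $x=1-e^{-2y}$.
\end{proof}

\paragraph{A protocol with leading constant $\half$.}
We combine streaks with familiar devices: levels that an agent climbs until
its first failure \cite{GS18}, the use of roles as coin flips
\cite{SOI19,ARV25}, and the spreading of a maximum by epidemics
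\cite{AAE08,AG15}. A leader can be eliminated by any higher level, and so need
not wait to hear from the winner. This is what saves half of a broadcast.

The protocol has integer parameters $m$ and $B$. Each agent stores its output,
an \emph{active} flag, a \emph{level} in $\{0,\dots,m\}$, and a binary
\emph{word} of length at most $B$. Its \emph{key} is the pair (level, word).
Keys are ordered first by level and then lexicographically by word, with a
proper prefix counting as smaller. Initially every agent is an active leader
with level $0$ and the empty word. An agent is fresh exactly when its word is
empty. An interaction has two stages, and freshness refers to the states
before it.
\begin{enumerate}
\item Each participating leader does the following. If it is active, its
partner is fresh, and it is not itself a fresh responder, then it raises its
level by one, unless the level is already $m$. Otherwise it becomes inactive.
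In either case, if its word has fewer than $B$ bits, it appends a bit that
records its role.
\item If the keys now differ, the agent with the smaller key copies the larger
key and becomes, or remains, a follower. If the keys are equal and both agents
are leaders, the responder becomes a follower.
\end{enumerate}

\begin{theorem}
\label{thm:upper}
Let $\log_2n\le m=O(\log n)$ and $B\ge8\log_2m$. The protocol has $O(m2^B)$
states, stabilizes with probability one, and has $T=T_1$. For each
$1\le h\le n$,
\[
\Pr\bigl(T_h>\half\ln(n/h)+8\ln\ln n+1\bigr)=O(1/\log n).
\]
In particular, $O(\log^9n)$ states suffice for this bound. If $B=3m$, then
also $\ex[T]\le\half\ln n+8\ln\ln n+O(1)$.
\end{theorem}
\begin{proof}
Keys never decrease, followers never become leaders, and some leader always
holds the largest key. So a reachable configuration with at most $h$ leaders
is $h$-safe, and one with a single leader is safe. Only fresh agents have
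level $0$. A leader raises its level to $\ell\le m$ exactly when it completes
an $(\ell,1)$-streak, and an agent stays a leader throughout such a streak.

Let $\mu_\ell=n/(2(\ell+1)!)$, and let $\ell^*$ be the largest $\ell$ with
$\mu_\ell\ge\Lambda^2$. Then $\ell^*=(1+o(1))\Lambda/\ln\Lambda$ and
$\mu_{\ell^*}\le\Lambda^3$. Put
\[
s_0=3\ln\Lambda,\qquad u_\ell=\half\ln(n/\mu_\ell)+6\ln\Lambda,\qquad
u_*=\half\ln n+6\ln\Lambda,
\]
and $d=\lceil8\log_2\Lambda\rceil\le\min(B,\ell^*)$. A \emph{finalist} is an
agent that completes an $(\ell^*,1)$-streak by time $s_0$. Let $\kappa$ be the
largest key at time $s_0$.

\emph{Step 1: a likely event.}
Let $\mathcal G$ be the event that all of the following hold.
\begin{enumerate}
\item[(a)] For each $1\le\ell\le\ell^*$, between $\mu_\ell/2$ and $2\mu_\ell$
agents complete an $(\ell,1)$-streak by time $s_0$.
\item[(b)] During $(s_0,\Lambda]$, no leader raises its level to $\ell^*$ or
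more in stage 1.
\item[(c)] No two finalists have the same sequence of roles in their first $d$
interactions.
\item[(d)] For each $1\le\ell\le\ell^*$, at least $n-n/\Lambda$ agents have
level at least $\ell$ at time $u_\ell$. At least $n-n/\Lambda$ agents have key
at least $\kappa$ at time $u_*$.
\end{enumerate}
We show that $\Pr(\mathcal G)=1-O(1/\Lambda)$.

By Lemma \ref{lem:streak}, each count in (a) has mean $(1+o(1))\mu_\ell$ and
variance $O(\mu_\ell+\varepsilon\mu_\ell^2)$. By Chebyshev's inequality and a
union bound, (a) fails with probability $O(1/\Lambda)$.

For (b), the expected number of $(\ell^*,1)$-streaks completed in
$(s_0,\Lambda]$ is $O(\Lambda^{-7})$. The only other way to violate (b) is for
a finalist to meet a fresh agent after $s_0$. At time $s_0$, the expected
number of fresh agents is $n\Lambda^{-6}$. Under (a), each of them has a
finalist as its first partner with probability at most $2\Lambda^3/(n-1)$.
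This contributes $O(\Lambda^{-3})$.

For (c), given that two agents are finalists, their roles in interactions
$2,\dots,d$ are independent fair bits. So the expected number of violating
pairs is $O(\Lambda^62^{-d})=O(\Lambda^{-2})$.

For (d), the set of agents whose key is at least a given value grows whenever
a member meets a non-member. The time it needs to grow from $k$ to
$n-n/\Lambda$ members is thus dominated by a sum $\tau$ of independent
exponential variables with rates $q_j=2j(n-j)/(n-1)\ge2$, for
$k\le j<n-n/\Lambda$. Since $1/q_j\le\half(1/j+1/(n-j))$,
\[
\ex[e^\tau]=\prod_j(1-1/q_j)^{-1}
\le\exp\Bigl(\sum_j(q_j^{-1}+q_j^{-2})\Bigr)=O\bigl(\sqrt{n\Lambda/k}\bigr).
\]
Start at time $s_0$, with $k\ge\mu_\ell/2$ for level $\ell$ by (a), and with
$k=1$ for $\kappa$. By Markov's inequality, each of the $\ell^*+1$ conditions
in (d) fails with probability $O(\Lambda^{-5/2})$.

\emph{Step 2: counting leaders.}
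Fix $s\in[s_0,\Lambda]$. Suppose that an agent and a set of at least
$n-n/\Lambda$ agents are determined at a stopping time $y$. The conditional
probability that the agent meets no member of the set in $(y,s]$ is at most
\begin{equation}
\label{eq:miss}
e^4e^{2y-2s}.
\end{equation}
Indeed, such meetings have rate at least $2-4/\Lambda$, and the bound is
trivial if $y>s$.

The expected number of leaders of level $0$ at time $s$ is $ne^{-2s}$. Next
let $1\le\ell<\ell^*$. A leader of level $\ell$ at time $s$ completed an
$(\ell,1)$-streak at some time $y\le s$, and has met no agent of higher level
since then. Apply \eqref{eq:miss} at time $\max(y,u_{\ell+1})$ and integrate
with Lemma \ref{lem:streak}. The expected number of such leaders on
$\mathcal G$ is
\[
O\Bigl(e^{-2s}\,n\int_0^\infty(e^{2y}+e^{2u_{\ell+1}})\varphi(y)\,dy\Bigr)
=O\Bigl(e^{-2s}\Bigl(n+\frac{\mu_\ell}{\mu_{\ell+1}}\,n\Lambda^{12}\Bigr)\Bigr)
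=O(\Lambda^{13}ne^{-2s}).
\]

On $\mathcal G$, all remaining leaders are finalists, and some finalist $v^*$
is a leader with key $\kappa$ at time $s_0$. Any other finalist that is a
leader at $s_0$ has a lower level than $v^*$ or, by (c), a word that is
smaller within the first $d$ bits. By (b), its key stays below $\kappa$ up to
time $\Lambda$ for as long as it is a leader. So it becomes a follower when it
meets an agent with key at least $\kappa$. There are at most $2\Lambda^3$
finalists. By \eqref{eq:miss} at time $u_*$, the expected number of them,
other than $v^*$, that are leaders at time $s$ on $\mathcal G$ is
$O(\Lambda^{15}ne^{-2s})$.

Thus the number $L_s\ge1$ of leaders at time $s$ satisfies
$\ex[(L_s-1)\mathbf 1_{\mathcal G}]=O(\Lambda^{15}ne^{-2s})$. For
$s=\half\ln(n/h)+8\ln\Lambda$ this is $O(h/\Lambda)$. Markov's inequality
gives $\Pr(L_s>h)=O(1/\Lambda)$, as required.

\emph{Step 3: correctness and expectation.}
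From any reachable configuration, every agent has $B$ further interactions
within expected time $O(B+\Lambda)$. After that, no agent is fresh and all
leaders have full words, so no new key arises. The largest key then reaches
everyone in expected time $O(\Lambda)$. If several leaders remain, they had
the same roles in their first $B$ interactions, and direct meetings reduce
them to one in expected time $O(n)$. So the protocol stabilizes with
probability one.

Two given agents have the same first $B$ roles with probability at most
$2^{-B}$. To see this, fix the unordered pairs of all steps and reveal the
roles in order. At the later of the two agents' $k$-th interactions, their
$k$-th roles agree with probability at most $1/2$, and these $B$ steps are
distinct. For $B=3m$, the slow last phase is therefore needed with probability
at most $n^22^{-B}\le1/n$. With $s=\half\ln n+8\ln\Lambda$, we get
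\[
\ex[T]\le s+O(1/\Lambda)\cdot O(\Lambda)+\tfrac1n\cdot O(n)=s+O(1).\qedhere
\]
\end{proof}

\paragraph{Stabilizing before time $\half\ln n$.}
Finally, we show that a lower bound that holds with probability $1-o(1)$ must
lose a term of order $\log\log n$.

\begin{theorem}
\label{thm:early}
For every sufficiently large $n$, there is a protocol, depending on $n$, that
stabilizes with probability one and has
$\Pr(T\le\half\ln n-\frac13\ln\ln n)\ge1/6$.
\end{theorem}
\begin{proof}
Let $\ell$ be the largest integer with $(\ell+1)!\le n$, so that
$\ell=(1+o(1))\Lambda/\ln\Lambda$. Since $1\le n/(\ell+1)!<\ell+2$, there is
an $a\in\{1,\dots,\ell\}$ with $\mu=n2^{-a}/(\ell+1)!\in(1/4,1/2]$.

All agents start as followers and try to complete an $(\ell,a)$-streak. An
agent that succeeds becomes a leader. An agent whose attempt fails creates one
token and never tries again. When two token holders meet, the initiator takes
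all their tokens, and an agent with $n$ tokens becomes a leader. When two
leaders meet, the responder becomes a follower. If some attempt succeeds,
there are never $n$ tokens, and direct meetings leave one leader. Otherwise
the tokens eventually gather at one agent. So the protocol stabilizes with
probability one.

Let $s=\half\ln n-\frac13\ln\Lambda-1$, and let $N$ count the successes by
time $s$. By Lemma \ref{lem:streak},
\[
\Pr(N=1)\ge\ex[N]-\ex[N(N-1)]=\mu-\mu^2-o(1)\ge\tfrac3{16}-o(1).
\]
The expected number of fresh agents at time $s$ is
$ne^{-2s}=e^2\Lambda^{2/3}=o(\ell)$. An agent that is still trying at time
$s$, after exactly $j\ge1$ interactions, has completed a $(j,1)$-streak and
has not interacted since. By Lemma \ref{lem:streak}, the expected number of
these agents is at most $2ne^{-2s}/j!$. The sum of this bound over
$\ell/2\le j<\ell$ is $o(1)$.

Hence, with probability at least $3/16-o(1)$, three things hold at time $s$:
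exactly one attempt has succeeded, fewer than $\ell/2$ agents are fresh, and
every agent still trying needs more than $\ell/2$ further fresh partners. No
schedule can then produce another success or $n$ tokens, so the configuration
is safe.
\end{proof}

\section{Conclusion}

With unrestricted memory, the optimal expected stabilization time of leader
election on the complete graph is $\half\ln n\pm O(\log\log n)$. The best
lower bound that holds for all protocols with probability $1-o(1)$ is
$\half\ln n-\Theta(\log\log n)$. For stabilization with probability $1-o(1)$,
allowing up to $h$ leaders saves $\half\ln h$, up to $O(\log\log n)$.

We have not determined the second term for the expected time, nor whether
$O(\log\log n)$ states suffice for the constant $\half$. Our lower bound also
relies on the definition of stabilization. It does not apply to convergence,
where outputs need only stay fixed along the actual execution.

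\end{document}
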